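# When Is VaR an Expectile for Every Long–Short Portfolio of I.I.D. Risks?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The value at risk (VaR) of a given risk frequently equals one of its expectiles, and then the corresponding hyperbolic upper bound of the conditional value at risk (CVaR) is exact. However, the appropriate expectile level depends on the risk. This paper asks when one level can serve for all portfolios. We consider an infinite sequence of independent, identically distributed, integrable and non-constant gains, we allow short sales, and we fix a single confidence level. We prove that VaR agrees with one expectile risk measure on all finite portfolios if and only if the confidence level exceeds one half and the centered gains are symmetric stable with index in $(1,2]$. The same condition characterizes the exactness of one hyperbolic bound on all these portfolios. No density, symmetry, tail regularity or moment beyond the first is assumed.

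**Keywords:** VaR and CVaR; expectile; hyperbolic bound; stable distribution; characterization theorem

**JEL Classification:** G11; G22; C02

## 1. Introduction

VaR is easy to interpret but difficult to optimize, whereas expectile risk measures are coherent and elicitable (Bellini et al. 2014). Balbás et al. (2023) connected them through a bidual representation. They reduced the minimization of an expectile to linear programming, bounded CVaR by a hyperbolic function of the confidence level, and showed that VaR often equals an expectile, in which case the bound is attained. Closely related equalities appear in Tadese and Drapeau (2020).

If these results could be combined, VaR minimization would become a linear problem. The obstacle is that the expectile level in Corollary 9 of Balbás et al. (2023) depends on the position being measured. For normal gains it does not, and this underlies the usual pairing of the 99% VaR with the level $0.00145$ (Bellini and Di Bernardino 2017). Which other independent risks have a portfolio-independent level? This question seems not to have been studied. We answer it for long–short portfolios drawn from an infinite i.i.d. sequence: only the symmetric stable ones.

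Two lines of earlier work are close. Koenker (1993) and Zou (2014) found distributions whose quantiles and expectiles agree at all levels. They dealt with one risk and every level, while we deal with every portfolio and one level. The second line, which goes back to Pólya (1923), characterizes stable laws by their linear forms. Braverman (1986, 1993) proved that one suitable absolute moment of all linear forms in three i.i.d. variables determines a symmetric stable law, provided that this moment is the appropriate function of the weights. We need infinitely many variables, but we prescribe no function of the weights, and our condition is nonlinear in the distribution. For vectors uniformly distributed on a convex body, a related question is whether the bodies of flotation and buoyancy are homothetic (Zawalski 2025).

Section 2 states the main result, Theorem 1. Section 3 shows that diversification produces a stable law. It then proves that either the characteristic function of the gains has infinite-order contact with a stable one, or the equality between VaR and the expectile survives a perturbation of one of a few explicit types. Section 4 excludes these perturbations. The guiding idea is that an expectile is one derivative smoother than a quantile, so they cannot react equally to high frequencies. Section 5 treats infinite-order contact and completes the proof. Section 6 gives examples, and Section 7 discusses the assumptions.

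## 2. VaR, Expectiles, and Portfolios

### 2.1. VaR, CVaR, and Expectiles

Fix $\mu^*\in(0,1)$ and $\mu\in(0,1/2)$, and put
$$\nu=\frac{\mu}{1-2\mu},\qquad \kappa=\mu^*+\nu .$$
For a gain $y\in L^1$, let $Y=\mathbb E(y)-y$ be its centered loss, and let
$$VaR_{1-\mu^*}(y)=-\inf\{x;\ \mathbb P(y\le x)>\mu^*\}.$$
It is known (Rockafellar and Uryasev 2002) that
$$CVaR_{1-\mu^*}(y)+\mathbb E(y)=\min_t\{t+\mathbb E(Y-t)^+/\mu^*\}.\tag{1}$$
The minimizers are the solutions of $\mathbb P(Y>t)\le\mu^*\le\mathbb P(Y\ge t)$, and $VaR_{1-\mu^*}(y)+\mathbb E(y)$ is one of them.

The expectile risk measure is $\mathcal E_\mu(y)=z-\mathbb E(y)$, where $z\ge0$ is the unique root of
$$V(t)=\mathbb E(Y-t)^+-\nu t .$$
Taking $t=z$ in (1) gives the hyperbolic bound of Balbás et al. (2023, Corollary 8),
$$CVaR_{1-\mu^*}(y)\le\mathcal E_\mu(y)+\frac{\nu}{\mu^*}\big(\mathcal E_\mu(y)+\mathbb E(y)\big).\tag{2}$$

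**Definition 1.** *The law of $Y$, or its characteristic function, is* matched *if $\mathbb P(Y>z)\le\mu^*\le\mathbb P(Y\ge z)$.*

**Proposition 1.** *(a) $Y$ is matched if and only if (2) is an equality. This holds if $VaR_{1-\mu^*}(y)=\mathcal E_\mu(y)$. (b) Weak limits of uniformly integrable sequences of matched laws are matched. (c) A tight family of matched laws has bounded first absolute moments.*

**Proof.** (a) follows from (1). In (b) the roots $z$ converge, so the portmanteau theorem applies. In (c), tightness and $\mathbb P(Y\ge z)\ge\mu^*$ bound $z$, and $\mathbb E|Y|=2\mathbb E Y^+\le2(1+\nu)z$. □

### 2.2. Portfolios

Let $y_1,y_2,\dots$ be i.i.d., integrable and non-constant. A *portfolio* is a finite sum $y=\sum w_iy_i$ with real weights. Denote by $f$ the characteristic function of $\mathbb E(y_1)-y_1$.

**Theorem 1** (Portfolio-independent levels)**.** *The following assertions are equivalent.*

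*(a) $VaR_{1-\mu^*}(y)=\mathcal E_\mu(y)$ for every portfolio $y$.*

*(b) The bound (2) is an equality for every portfolio $y$.*

*(c) $f(\xi)=e^{-C_0|\xi|^\alpha}$ for some $C_0>0$ and $1<\alpha\le2$, $\mu^*<1/2$, and $\nu=\mathbb E(Z-z_0)^+/z_0$. Here $Z$ has characteristic function $e^{-|\xi|^\alpha}$ and $\mathbb P(Z>z_0)=\mu^*$.*

Proposition 1 gives (a)⇒(b). Under (c), the centered loss of every non-null portfolio is distributed as a positive multiple of $Z$, which has a positive density, so (a) holds. **From Section 3 to the end of the proof in Section 5 we assume (b).**

### 2.3. Two Instrumental Lemmas

Both lemmas are versions of standard tools. The first one provides Pólya peaks (see Drasin and Shea 1972). The letters $c$ and $C$ denote positive constants that may change.

**Lemma 1.** *Let $d:(0,u_0]\to(0,\infty)$ be continuous, with $\beta=\liminf_{u\to0}\log d(u)/\log u$ finite. There are $u_n\to0$ and $\varepsilon_n\to0$ such that*
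$$d(u_nx)\le d(u_n)\,x^\beta e^{\varepsilon_n|\log x|},\qquad 0<x\le u_0/u_n.$$

**Proof.** The function $g(v)=\log d(e^{-v})+\beta v$ satisfies $\limsup g(v)/v=0$. Given $\varepsilon>0$, take a large $v_0$ with $g(v_0)\ge-\varepsilon v_0/2$, and let $v_1$ maximize $g(v)-\varepsilon|v-v_0|$. Then $g(v)\le g(v_1)+\varepsilon|v-v_1|$ for every $v$. Also $g(v_1)+\varepsilon v_1\ge\varepsilon v_0/2$, so $v_1$ is large. Take $u_n=e^{-v_1}$. □

**Lemma 2** (Saddle point)**.** *Let $K\subset\mathbb R^p$ be a compact box with $0$ in its interior. Suppose that holomorphic functions satisfy $S_N\to S$ and $G_N\to G$ uniformly on a complex neighborhood of $K$ as $N\to\infty$. Suppose that $S(0)=0$, $\nabla S(0)=0$, and $\operatorname{Re}S(x)\le-c|x|^2$ on $K$. Then $S_N$ has a unique critical point $x_N$ near $0$, $x_N\to0$, and*
$$\int_KG_Ne^{NS_N}=\frac{(2\pi/N)^{p/2}}{\sqrt{\det(-S''(0))}}\,e^{NS_N(x_N)}\big(G(0)+o(1)\big).$$

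**Proof.** The Hessian is invertible, which gives $x_N$. Translating $K$ by $x_N$ changes the integral by $O(e^{-cN})$. This is negligible because $S_N(x_N)\to0$. On the translated box, $\operatorname{Re}(S_N(x_N+x)-S_N(x_N))\le-c|x|^2/2$. Rescale by $\sqrt N$ and use dominated convergence. □

## 3. Linking Portfolios and Stable Laws

### 3.1. Stable Limits

The averaging below is modeled on the construction of copies of $\ell^p$ in Orlicz spaces and in subspaces of $L^1$ (Lindenstrauss and Tzafriri 1971; Aldous 1981).

**Lemma 3.** *There is $\alpha\in(1,2]$ such that $1-f(\xi)=O(|\xi|^\gamma)$ for every $\gamma<\alpha$, and every element of*
$$\mathcal B=\Big\{e^{-a|\xi|^\alpha}\textstyle\prod_{i=1}^nf(w_i\xi);\ a>0,\ n\ge0,\ w_i\in\mathbb R\Big\}$$
*is matched. Moreover, $\mu^*<1/2$.*

**Proof.** Put $d(u)=\max_{|\xi|\le u}(1-|f(\xi)|^2)$ for $u\le1$. Since $cu^2\le d(u)\le Cu$, Lemma 1 applies with an exponent $\alpha\in[1,2]$.

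The functions $|f(u_n\xi)|^{2\lfloor1/d(u_n)\rfloor}$ correspond to portfolios, and their laws are tight by Lemma 1. Along a subsequence, therefore,
$$\frac{1-|f(u_n\xi)|^2}{d(u_n)}\to\Psi(\xi)$$
locally uniformly, where $0\le\Psi\le|\xi|^\alpha$ and $\max_{[0,1]}\Psi=1$. Hence every function $\exp(-\sum\lambda_i\Psi(w_i\xi))$ with $\lambda_i>0$ is a limit of portfolio characteristic functions. By Riemann sums, so is $e^{-a\Psi_\varepsilon}$, where
$$\Psi_\varepsilon(\xi)=c_\varepsilon\int_0^\infty\Psi(w\xi)\,w^{-\alpha-1}e^{-\varepsilon|\log w|}dw,\qquad\Psi_\varepsilon(1)=1 .$$
A change of variable gives $|\log(\Psi_\varepsilon(\xi)/|\xi|^\alpha)|\le\varepsilon\,|\log|\xi||$. Thus $e^{-a|\xi|^\alpha}$ is such a limit too. Proposition 1c and Fatou's lemma show that its law is integrable, so $\alpha>1$.

In each of the three passages to the limit, the characteristic functions $\phi$ satisfy a uniform bound $1-\phi\le C|\xi|^\gamma$ on $[-1,1]$ with $\gamma>1$. This gives uniform integrability, which is preserved on adding an independent portfolio. By Proposition 1b, the elements of $\mathcal B$ are matched. The law with characteristic function $e^{-|\xi|^\alpha}$ is symmetric and has $z>0$, so $\mu^*<1/2$.

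Lastly, the definition of $\alpha$ gives $\mathbb E|y_1-y_2|^\gamma<\infty$, and hence $\mathbb E|y_1|^\gamma<\infty$, for $\gamma<\alpha$. This proves the estimate of $1-f$. □

Fourier inversion gives
$$V(t,\phi)=\frac1{2\pi}\int(1-\phi(\xi))e^{-it\xi}\frac{d\xi}{\xi^2}+t^--\nu t.\tag{3}$$
We also use (3) when $\phi$ is not a characteristic function. Every real root of (3) satisfies
$$\nu|t|\le\frac1{2\pi}\int|1-\phi|\,\xi^{-2}d\xi.\tag{4}$$
Put
$$J_k(t,\phi)=\frac1{2\pi}\int k(\xi)\phi(\xi)e^{-it\xi}\frac{d\xi}{\xi^2},$$
with a principal value when $k=i\xi$. Then $V_t=J_{i\xi}-\nu-1/2$ and $V_{tt}=J_{\xi^2}$. In particular, $V$ extends to an entire function of $t$ when $|\phi|\le e^{-c|\xi|^\alpha}$. For $\phi\in\mathcal B$, the root $t=z(\phi)$ solves the overdetermined system
$$V=0,\qquad V_t=-\kappa.\tag{5}$$
We abbreviate $J_k(\phi)=J_k(z(\phi),\phi)$, $\phi_0=e^{-|\xi|^\alpha}$, $z_0=z(\phi_0)>0$, and $\varrho=J_{\xi^2}(\phi_0)/\kappa$.

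### 3.2. Tangent Directions

Let $\mathcal K$ consist of the continuous complex functions of polynomial growth that are $O(|\xi|^\gamma)$ at $0$ for some $\gamma>1$. Consider complex polynomials in the symbols $J_k$, $k\in\mathcal K\cup\{i\xi\}$. Let $\mathcal I$ be the ideal of those that vanish on $\mathcal B$. By (5), it contains $J_{i\xi}+\mu^*-1/2$.

For $h\in\mathcal K$, define a derivation by
$$D_hJ_k=J_{hk}+\kappa^{-1}J_hJ_{i\xi k}.$$
Then $D_hP(\phi)=\int hR_{P,\phi}$, where $R_{P,\phi}$ is continuous off $0$ and satisfies
$$|R(\xi)|\le C\xi^{-2}e^{-c|\xi|^\alpha}.\tag{6}$$

**Definition 2.** *A function or measure $h$ is* tangent *if $\int hR_{P,\phi}=0$ for all $P\in\mathcal I$ and $\phi\in\mathcal B$.*

Tangent elements form a vector space, and $h\in\mathcal K$ is tangent exactly when $D_h\mathcal I\subset\mathcal I$.

**Lemma 4.** *Fix $P\in\mathcal I$, $\phi\in\mathcal B$ and $a'>0$. There are finitely many continuous functions $l$ of polynomial growth with the following property. If $\phi(1+g)\in\mathcal B$, $|\phi(1+g)|\le e^{-a'|\xi|^\alpha}$, and $\eta=\sum_l|J_{lg}(\phi)|\le1$, then $|\int gR_{P,\phi}|\le C\eta^2$.*

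**Proof.** Take $l=1,\xi$, and $l=k,\xi k$ for each $J_k$ appearing in $P$. Put $\Delta=z(\phi(1+g))-z(\phi)$. We have $V(z(\phi),\phi(1+g))=-J_g(\phi)$ and $V_t\le-\nu$, so $|\Delta|\le\eta/\nu$. The second $t$-derivatives of $V$ and $J_k$ are uniformly bounded. Taylor's formula gives $\Delta=-J_g(\phi)/\kappa+O(\eta^2)$, and then
$$J_k(\phi(1+g))=J_k(\phi)+J_{gk}(\phi)+\kappa^{-1}J_g(\phi)J_{i\xi k}(\phi)+O(\eta^2).$$
Substitute this in $P$, which vanishes at both points. □

Taking $g=e^{-\varepsilon|\xi|^\alpha}-1$ shows that $|\xi|^\alpha$ is tangent.

**Theorem 2.** *At least one of the following holds.*

*(i) For some $C_0\ge0$, the function $g=fe^{C_0|\xi|^\alpha}-1$ satisfies $\int_0^1|g|^2\xi^{-N}d\xi<\infty$ for every $N$.*

*(ii) $|\xi|^s$ or $\operatorname{sgn}(\xi)|\xi|^s$ is tangent for some $s\in\mathbb C$ with $\operatorname{Re}s>\alpha$, or $|\xi|^\alpha\log|\xi|$ is tangent.*

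*(iii) Both functions $|\xi|^{\alpha\pm i\omega}$ are tangent for some $\omega>0$.*

*(iv) Both functions $\operatorname{sgn}(\xi)|\xi|^{\alpha\pm i\omega}$ are tangent for some $\omega\ge0$.*

**Proof.** *Step 1: rescaling.* Put $\|k\|_x^2=\int_{-1}^1|k(x\xi)|^2d\xi$. Let $c_k(x)$ be the coefficient minimizing $\|k-c|\xi|^\alpha\|_x$, and let $\delta_k(x)$ be the minimum. By Cauchy–Schwarz,
$$|c_k(x)-c_k(x')|\le C\delta_k(x)x^{-\alpha},\qquad x/2\le x'\le x.\tag{7}$$
Take $k=-\log f$ on a small interval $[-u_0,u_0]$, and put $d=\delta_k$. If $d(u)=O(u^N)$ for every $N$, then (7) gives (i) with $C_0=c_k(0+)$. Otherwise $d$ is positive, and Lemma 1 applies with an exponent $\beta$. Lemma 3 gives $\beta\ge\alpha$.

Let $u$ run through the peaks $u_n$. Put $a_u=c_k(u)u^\alpha$, which is nonnegative and tends to $0$, and
$$r_u=a_u|\xi|^\alpha+\log f(u\xi),\qquad h_u=r_u/d(u),\qquad g_u=f(u\xi)e^{a_u|\xi|^\alpha}-1 .$$
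Here $r_u$ and $h_u$ are defined for $|\xi|\le u_0/u$. We have $c_{h_u}(1)=0$ and $\delta_{h_u}(x)=d(ux)/d(u)$. Fix $\gamma\in(1,\alpha)$. Summing (7) over dyadic scales gives
$$\|h_u\|_x\le C(x^\gamma+x^{\beta+1}).\tag{8}$$
Along a subsequence, $h_u$ converges weakly in $L^2_{loc}$ to a function $h$ with $h(-\xi)=\overline{h(\xi)}$, $c_h(1)=0$, and $\delta_h(x)\le x^\beta$.

For $|\xi|\le u_0/u$, the factor $(e^{r_u}-1)/r_u$ is bounded by $e^{a_u|\xi|^\alpha}$ and tends to $1$ locally uniformly. The remaining values of $\xi$ contribute $O(e^{-cu^{-\alpha}})$ to the integrals below. This is $o(d(u)^2)$, since Lemma 1 gives $d(u)\ge cu^{\beta+1}$. By (8),
$$d(u)^{-1}\int g_uR\to\int hR\tag{9}$$
for every $R$ satisfying (6). Apply Lemma 4 to $g_u(\lambda\xi)$, for which $\eta=O(d(u))$. It follows that $h(\lambda\xi)$ is tangent for every real $\lambda\ne0$.

*Step 2: a nonzero tangent element $H$.* There are three cases.

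If $h\ne0$ and $\beta>\alpha$, take $H=h-c_h(0+)|\xi|^\alpha$ and $\beta'=\beta$. By (7), $\|H\|_x\le Cx^\beta$. Also $H\neq0$, because $c_h(1)=0$.

If $h\ne0$ and $\beta=\alpha$, take $H=h$ and $\beta'=\alpha$. Then $\|H\|_x\le Cx^\alpha(1+|\log x|)$, and $H$ is not a multiple of $|\xi|^\alpha$.

If $h=0$, let $H$ be a vague limit of the measures $|h_u|^2d\xi$, and take $\beta'=2\beta$. We have $H([-1,1])\ge1$. Since $c_{h_u}(x)\to0$ for every $x$, we also have $H((-x,x))\le x^{2\beta+1}$. Apply Lemma 4 to the three functions
$$g_u,\qquad \bar g_u=g_u(-\,\cdot),\qquad g_u+\bar g_u+|g_u|^2 .$$
By (8) and (9), $\eta=o(d(u))$ each time. Subtraction gives $\int|g_u|^2R_{P,\phi}=o(d(u)^2)$. Thus $H$ is tangent, and the same argument applies to its dilations and reflections.

*Step 3: passing to powers.* This is the spectral argument behind Wiener's Tauberian theorem. Let $H_\pm$ be the even and odd parts of $H$. For $R=R_{P,\phi}$, put
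$$T_\pm(v)=e^{-\beta'v}H_\pm(e^v),\qquad \rho_\pm(v)=e^{(\beta'+1)v}\big(R(e^v)\pm R(-e^v)\big),$$
treating a measure as a generalized density. The mass of $T_\pm$ on unit intervals grows at most linearly, and $\rho_\pm$ decays exponentially at both ends.

All translates of $T_\pm$ annihilate $\rho_\pm$. Taking Fourier transforms gives $\int e^{i\omega v}\rho_\pm(v)dv=0$ for every $\omega$ in the spectrum of $T_\pm$. Hence $|\xi|^{\beta'+i\omega}$, respectively $\operatorname{sgn}(\xi)|\xi|^{\beta'+i\omega}$, is tangent. If $\beta'>\alpha$, this gives (ii).

If $\beta'=\alpha$, then $T_+$ is real and $T_-$ is imaginary, so their spectra are symmetric. We obtain (iii) or (iv), unless $T_-=0$ and $T_+$ has spectrum $\{0\}$. In that event $T_+$ is a polynomial of degree one, and $|\xi|^\alpha\log|\xi|$ is tangent. □

**Lemma 5.** *Let $h\in\mathcal K$ be tangent, and consider (5) for $\phi=\exp(-a|\xi|^\alpha+bh)$.*

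*(a) For each $a>0$, the system, expanded in powers of $b$, has a formal power series solution $t(b)$ with $t(0)=z(e^{-a|\xi|^\alpha})$.*

*(b) If $|h|\le C|\xi|^\alpha$ and $h(-\xi)=\overline{h(\xi)}$, it has a real-analytic solution $t(a,b)$ on the convex set of real pairs with $\inf_{\xi\neq0}(a-b\operatorname{Re}h/|\xi|^\alpha)>0$.*

**Proof.** (a) Solve $t'=-J_h/\kappa$ formally. Along this solution, $d/db$ acts on the $J_k$ as $D_h$. Since $D_h\mathcal I\subset\mathcal I$, all derivatives of $J_{i\xi}$ vanish at $b=0$. Thus $V_t=-\kappa$, and $dV/db=-J_h-\kappa t'=0$.

(b) Now $V$ is analytic, so (a) and the implicit function theorem give a solution near $b=0$. It continues along every path. Indeed, (4) bounds the root, and $V_t=-\kappa\ne0$ at every limit point, where the implicit function theorem applies again. The domain is simply connected. □

## 4. Excluding Tangent Directions

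### 4.1. Directions That Grow Faster than $|\xi|^\alpha$

**Theorem 3.** *Alternative (ii) cannot hold.*

**Proof.** Let $h$ be the tangent function, with $h(-\xi)=\varsigma h(\xi)$ and $\varsigma=\pm1$. Put $s=\alpha$ in the logarithmic case. Write $V(t,\phi_0e^{bh})=\sum b^jV_j(t)$ formally. For $j\ge1$, a rotation of the contour gives
$$V_j(t)=-\frac1{2\pi j!}\int_Lh^je^{-\xi^\alpha}\big(e^{-it\xi}+\varsigma^je^{it\xi}\big)\frac{d\xi}{\xi^2},$$
where $L$ is the ray $\arg\xi=\arg(s)/\alpha$.

*Step 1: growth of the coefficients.* For large real $j$, the function $j\log h(\xi)-\xi^\alpha$ has a critical point $\sigma_j\in L$ with $\sigma_j^\alpha\sim js/\alpha$. It maximizes the real part on $L$, and this real part is concave in $\log|\xi|$ for $|\xi|>1$. Put
$$A(j)=j\log h(\sigma_j)-\sigma_j^\alpha-j\log j+j,\qquad\ell=\operatorname{Re}A,$$
and $\ell(j)=0$ for small $j$. Then
$$|V_j(t)|\le\exp(\ell(j)+Cj^{1/\alpha}),\qquad|t-z_0|\le1.\tag{10}$$
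The derivative $\ell'(j)=\log(|h(\sigma_j)|/j)$ equals $(\operatorname{Re}s/\alpha-1)\log j$ plus a constant for a power, and $\log(\log\sigma_j+1/\alpha)$ for the logarithm. In both cases $\ell''(j)\ge c/(j\log j)$. Integrating $(j\ell'-\ell)'=j\ell''$, we get, for large $j$,
$$\ell'(j)\ge\ell(j)/j,\qquad(\ell(j)/j)'\ge c/(j\log j).\tag{11}$$

*Step 2: truncation.* Let $m\to\infty$, and put
$$\delta=(1-1/\alpha)/10,\qquad\varepsilon=m^{-\delta},\qquad r=\exp(-\ell(m)/m-\varepsilon).$$
By (11),
$$\sum_{j=1}^mr^j\exp(\ell(j)+Cj^{1/\alpha})\to0.\tag{12}$$
Indeed, the terms with $j\ge\sqrt m$ are at most $e^{-\varepsilon j/2}$. The others are at most $Ce^{-cj}$, and each of them tends to $0$.

Hence $\tilde V=\sum_{j\le m}b^jV_j$ has a holomorphic root $\tau(b)=z_0+o(1)$ on $|b|\le r$. The functions $\tilde V_t$ and $Q=-\tilde V_{tt}/\tilde V_t$, evaluated at $(\tau(b),b)$, are bounded there.

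Put $W=V-\tilde V=O(b^{m+1})$. Modulo $b^{2m+2}$, the first equation of (5) gives $t(b)=\tau-W/\tilde V_t$. The second one then gives $\tilde V_t+\kappa+W_t+QW=0$ at $(\tau(b),b)$. Let $[b^n]$ denote the $n$th coefficient. By Cauchy's estimate,
$$[b^n]\,(W_t+QW)(\tau(b),b)=O(r^{-n}),\qquad n\le2m.\tag{13}$$
From now on $3m/2\le n\le2m$. By (11),
$$r^{-n}\le e^{\ell(n)-cm/\log m},\qquad n/|h(\sigma_n)|\le re^{-c/\log m}.\tag{14}$$

*Step 3: evaluation of (13).* Take $n$ even, $\varsigma_-=1$ and $\varsigma_+=\varsigma$. The left side of (13) is $-(I_-+I_+)/2\pi$, where
$$I_\pm=\int_L\frac{e^{-\xi^\alpha}}{\xi^2}\sum_{j=m+1}^n\frac{(\varsigma_\pm h)^j}{j!}\,[b^{n-j}]\big\{(Q\pm i\xi)e^{\pm i\xi\tau}\big\}\,d\xi .$$
Call a quantity *negligible* if it is $O(\exp(\ell(n)-m^{1-3\delta}))$. Note that $m^{1/\alpha}=m^{1-10\delta}$.

By Cauchy's estimate, the absolute integral of the $j$th term is at most $\exp(\ell(j)+(j-n)\log r+O(m^{1/\alpha}))$. The convex function $\ell(j)+j\log r$ is negative at $m$ and exceeds $cm/\log m$ at $n$. So the terms with $j\le n-\varepsilon^2n$ are negligible, in absolute integral. For the other terms, $\sigma_j/\sigma_n=1+O(\varepsilon^2)$. By concavity, their integrals outside the window $\xi=\sigma_ne^x$, $|x|\le\varepsilon$, lose a factor $e^{-c\varepsilon^2n}$ and are negligible.

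On this window we may add the terms with $j\le m$, by (12) and (14). The sum becomes $[b^n]\{e^{\varsigma_\pm bh}(Q\pm i\xi)e^{\pm i\xi\tau}\}$. Compute it by Cauchy's formula on the circle
$$b=\varsigma_\pm ne^{i\vartheta}/h(\xi).$$
The arc $|\vartheta|>\varepsilon$ is negligible. Up to negligible terms,
$$I_\pm=\frac1{2\pi}\iint_{|x|,|\vartheta|\le\varepsilon}\frac{Q\pm i\xi}{\xi}\exp\Big\{n\log\frac{h(\xi)}n-\xi^\alpha+n(e^{i\vartheta}-i\vartheta)\pm i\xi\tau(b)\Big\}\,dx\,d\vartheta.$$
By (14), we have $|b|<r$ for all complex $|x|,|\vartheta|\le2\varepsilon$. There the exponent is
$$A(n)-\tfrac n2(\alpha sx^2+\vartheta^2)+o(n\varepsilon^2).$$
Rescale by $\varepsilon$ and apply Lemma 2 with $N=n\varepsilon^2$. If $A(n)+E_\pm(n)$ denotes the critical value of the exponent, then
$$I_\pm=\frac{\pm i+o(1)}{n\sqrt{\alpha s}}\,e^{A(n)+E_\pm(n)}+\text{negligible terms}.\tag{15}$$

*Step 4: contradiction.* The term $\pm i\xi\tau$ has gradient $O(|\sigma_n|/\varepsilon)$ in $(x,\vartheta)$. It therefore moves the critical point by $O(|\sigma_n|/(n\varepsilon))$, and
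$$E_\pm(n)=\pm i\sigma_n(z_0+o(1)).\tag{16}$$
Now regard $n$ as a real parameter, with $m$ fixed. In the variables $(\xi,b)$ the exponent is
$$\varsigma_\pm bh-\xi^\alpha-n\log(\varsigma_\pm b)\pm i\xi\tau(b).$$
The $n$-derivative of its critical value is $-\log(\varsigma_\pm b)$ at the critical point, which equals $A'(n)+O(\varepsilon)$. Thus $E_\pm'(n)=O(\varepsilon)$.

By (13) and (14), $I_-+I_+$ is negligible. Then (15) and (16) show that $E_+-E_-$ lies within $o(1)$ of $2\pi i\mathbb Z$ at every even $n$ of our range. It changes by $o(1)$ at each step, so it stays near a single point. However, (16) shows that it changes by at least $cm^{1/\alpha}$ over the range. □

### 4.2. Directions of the Same Order as $|\xi|^\alpha$

The series in $b$ now converge. We follow the solution of Lemma 5b until the system degenerates.

**Lemma 6.** *Alternative (iv) cannot hold with $\omega=0$. If $\alpha=2$, neither (iii) nor (iv) can hold.*

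**Proof.** Suppose that (iv) holds with $\omega=0$. Take $\phi(\xi)=\exp(-e^{i\alpha\theta}\xi^\alpha)$ for $\xi>0$, and $\phi(-\xi)=\overline{\phi(\xi)}$. Lemma 5b gives a positive solution of (5) for small $\theta>0$. For $t\ge0$, rotating the contour in (3) gives
$$V=\frac1\pi\operatorname{Re}\Big(e^{i\theta}\int_0^\infty(1-e^{-x^\alpha})\exp(-itxe^{-i\theta})\frac{dx}{x^2}\Big)-\nu t .$$
This expression is analytic for $t>0$ and $0<\theta<\pi/2$. Its roots are bounded. They stay away from $0$ on compact $\theta$-intervals, because $V=c\cos\theta$ at $t=0$. So the solution continues to every $\theta<\pi/2$. But then
$$\mu^*=|V_t+\nu|\le\frac1\pi\int_0^\infty t\cos\theta\,e^{-tx\sin\theta}dx=\frac{\cot\theta}\pi,$$
which fails near $\pi/2$.

Now let $\alpha=2$ and $\omega>0$, and let $h$ be the tangent function with exponent $2+i\omega$. The nonzero entire function $u(t)=J_h(t,\phi_0)$ is even or odd. Integration by parts gives
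$$2(e^{t^2/4}u')'=-(1+i\omega)e^{t^2/4}u .$$
The equality $D_hJ_{i\xi}(\phi_0)=0$ reads $u'(z_0)=-\varrho u(z_0)$, with $\varrho$ real. Multiply the equation by $\bar u$, integrate over $[0,z_0]$, and take imaginary parts. This yields $\omega=0$, a contradiction. □

**Theorem 4.** *Alternative (iv) cannot hold.*

**Proof.** By Lemma 6, we may assume that $\alpha<2$ and $\omega>0$. Put
$$\chi=\operatorname{sgn}(\xi)|\xi|^\alpha\cos(\omega\log|\xi|).$$
Apply Lemma 5b to $h=i\chi$, and write $t(a)=t(a,1)$. By (4), $t(a)$ is bounded for $0<a\le1$. Differentiating (5) in $a$ and $b$ gives
$$\kappa t'(a)=J_{|\xi|^\alpha},\qquad\kappa J_{i\xi k}=J_kJ_{\xi^2}\quad(k=|\xi|^\alpha,\ i\chi).\tag{17}$$

The positive critical points of $\chi$ are $\xi_j=\xi_0q^j$, with $q=e^{\pi/\omega}$. They are nondegenerate, and $\cos(\omega\log\xi_j)$ alternates between two opposite nonzero values. Let $k=\xi^p$ or $k=\xi^p\cos(\omega\log\xi)$, with $p>-1$. Take a smooth partition of unity $\sum\rho(\xi/\xi_j)=1$, where $\rho$ is supported in $(1/q,q)$ and equals $1$ near $1$. Apply the stationary phase formula (Hörmander 1990, Theorem 7.7.5) to each piece, with large parameter $\xi_j^\alpha$. Uniformly for bounded real $t$ and $0<a\le1$,
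$$\int_0^\infty ke^{-a\xi^\alpha+i\chi-it\xi}d\xi=O(1)+C\sum_{j\ge j_0}\xi_j^{1-\alpha/2}k(\xi_j)e^{i\theta_j(t)}\big(e^{-a\xi_j^\alpha}+o(1)e^{-ca\xi_j^\alpha}\big).$$
Here $o(1)$ refers to $j\to\infty$. The real phases $\theta_j(t)$ do not depend on $a$ or $k$, and $\theta_j'=O(\xi_j)$.

With $p=\alpha-2$, both $J_k$ in (17) are bounded, so $t(a)=t_0+O(a)$. With $p=0$, we get $J_{\xi^2}=O(a^{1/2-1/\alpha})$. Hence both $J_{i\xi k}$ in (17) are $o(a^{-1/2})$.

Now use $p=\alpha-1$ and $a=x\xi_n^{-\alpha}$, where $x>0$. For fixed $j$, we have $\theta_{n+j}(t(a))-\theta_{n+j}(t_0)\to0$. Choose a subsequence of $n$ along which $e^{i\theta_{n+j}(t_0)}\to\zeta_j$ for all $j\in\mathbb Z$. Dividing by $\xi_n^{\alpha/2}$ and using dominated convergence, we obtain
$$\sum_{j\in\mathbb Z}q^{j\alpha/2}e^{-xq^{j\alpha}}\operatorname{Im}\zeta_j=0,\qquad\sum_{j\in\mathbb Z}(-1)^jq^{j\alpha/2}e^{-xq^{j\alpha}}\operatorname{Re}\zeta_j=0$$
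for every $x>0$. Uniqueness of Laplace transforms gives $\zeta_j=0$, whereas $|\zeta_j|=1$. □

**Theorem 5.** *Alternative (iii) cannot hold.*

**Proof.** Again we may assume that $\alpha<2$. Put
$$\chi=|\xi|^\alpha(1-\cos(\omega\log|\xi|)),\qquad q=e^{2\pi/\omega}.$$
Lemma 5b gives a solution $t(a,b)$ of (5) for $\phi=e^{-a|\xi|^\alpha-b\chi}$ and $a,b>0$.

*Step 1: the limit $a\to0$.* Up to an entire function of $(t,a,b)$, $V$ equals
$$-\frac1{2\pi}\sum_{j\ge1}\big(B_j(t)+B_j(-t)\big),\qquad B_j(t)=\int_{q^{j-1/2}}^{q^{j+1/2}}\phi(\xi)e^{-it\xi}\frac{d\xi}{\xi^2}.$$
The only zero of $\chi$ in the $j$th interval is the double zero $q^j$. Let $j\to\infty$ and $a\to0$, where $a$ and $t$ may be complex, $t$ is bounded, and $b$ lies in a compact subset of $(0,\infty)$. Lemma 2, with $N=q^{j\alpha}$, gives
$$B_j(t)=\Big(\sqrt{\tfrac{2\pi}{b\omega^2}}+o(1)\Big)q^{-j-j\alpha/2}\exp\big(-q^{j\alpha}S(a,tq^{j-j\alpha})\big),\tag{18}$$
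where the critical value $S$ is analytic and satisfies
$$S(a,\tau)=a+i\tau-\frac{(\alpha a+i\tau)^2}{2b\omega^2}+O(|a|^3+|\tau|^3).$$
Each derivative in $t$ or $a$ multiplies the right side of (18) by $-iq^j$ or $-q^{j\alpha}$, respectively.

The solution $t(a,b)$ is bounded as $a\to0$, by (4). It also stays away from $0$. Indeed, (5) gives
$$\frac1\pi\int_0^\infty\phi(\xi)\frac{\sin t\xi}{\xi}d\xi=\frac12-\mu^*>0,$$
and $\int_1^\infty e^{-b\chi}\xi^{-1}d\xi<\infty$. For such real $t$ and small $a\ge0$, (18) bounds the derivatives of $V$. Hence $t(a,b)=t_0(b)+O(a)$, locally uniformly in $b$. The function $t_0$ is continuous, never vanishes, and solves (5) at $a=0$. It is not constant, since (4) gives $t_0(b)\to0$ as $b\to0$.

The phase $q^{n\alpha}\operatorname{Im}S(0,t_0(b)q^{n-n\alpha})$ is continuous in $b$ and equals $q^n(t_0(b)+o(1))$. We can therefore choose $b=b_n$, in a fixed compact interval, that makes it congruent to $\pi/2$ modulo $2\pi$. Write $t_0=t_0(b_n)$. Along a subsequence, $t_0^2/(2b_n\omega^2)\to c_0>0$.

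*Step 2: truncation.* Put $M_j=q^{j(2-\alpha)}$ and $\varepsilon_n=q^{n(2-2\alpha)}$. Let $a=\varepsilon_nx$ and $t=t_0+\varepsilon_nv$, with $x$ and $v$ in bounded complex sets. By (18), as $\min(j,n)\to\infty$,
$$\log|B_j(\pm t)|=-M_j\big\{c_0+o(1)+q^{(j-n)(2\alpha-2)}(\operatorname{Re}x+o(1))\big\}.\tag{19}$$
The same estimate holds for derivatives of fixed order.

Let $V^n$ be $V$ without the terms $j\ge n$. Fix $c_1$ with $c_0<c_1<c_0q^{2\alpha-2}$. For $\operatorname{Re}x\ge-c_1$, (19) bounds the first two derivatives of $V^n$ uniformly in $n$. At $(t,a)=(t_0,0)$ we have $V^n=o(\varepsilon_n)$ and $V^n_t=-\kappa+o(1)$. By Rouché's theorem, $V^n$ has a unique root $t_n(x)=t_0+O(\varepsilon_n)$, holomorphic in $x$. Moreover,
$$\Phi_n(x)=V^n_t(t_n(x),\varepsilon_nx)+\kappa\to0$$
uniformly on bounded subsets of $\operatorname{Re}x\ge-c_1$.

For $\operatorname{Re}x\ge1$, (19) bounds $V-V^n$ and its $t$-derivative by $\exp(-M_n(c_0+\operatorname{Re}x-o(1)))$. Thus $V$ has a holomorphic root within this distance of $t_n(x)$. For real $x$ this root is $t(a,b_n)$, so $V_t=-\kappa$ along it, by analytic continuation. Consequently, $\Phi_n(x)$ obeys the same bound.

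*Step 3: contradiction.* Consider the subharmonic functions $M_n^{-1}\log|\Phi_n|$ on the rectangle $-c_1\le\operatorname{Re}x\le X$, $|\operatorname{Im}x|\le X'$. For large $n$ they are nonpositive, and they are at most $-(c_0+X)+o(1)$ on the right side. The harmonic measure of that side, seen from $0$, tends to $c_1/(c_1+X)$ as $X'\to\infty$. Apply the maximum principle, and let $n$, $X'$ and $X$ tend to infinity in this order. We get
$$\limsup M_n^{-1}\log|\Phi_n(0)|\le-c_1 .$$
On the other hand, at $x=0$ the term $j=n$ dominates the deleted terms, and $t_n(0)-t_0=O(|B_n(t_0)|)$. The choice of $b_n$ gives
$$|\Phi_n(0)|=\tfrac1\pi q^n\big|\operatorname{Im}B_n(t_0)\big|+o\big(q^n|B_n(t_0)|\big)=\exp(-M_n(c_0+o(1))).$$
This contradicts $c_0<c_1$. □

## 5. Identifying the Distribution

Only alternative (i) remains. A characteristic function is not determined by its behavior near $0$, so one more argument is needed.

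**Theorem 6.** *In alternative (i), $g$ vanishes identically.*

**Proof.** Put
$$\Lambda(k)=J_{i\xi k}(\phi_0)-\varrho J_k(\phi_0),\qquad\|k\|_*=\int|k|(1+\xi^{-2})e^{-|\xi|^\alpha}d\xi .$$
First we estimate
$$\Lambda(|\xi|^s)=\frac1\pi\operatorname{Re}\int_0^\infty(i\xi-\varrho)\xi^{s-2}e^{-\xi^\alpha-iz_0\xi}d\xi$$
for large real $s$. Substitute $\xi=(s/\alpha)^{1/\alpha}e^x$ and apply Lemma 2 on $|x|\le1$, with $N=s$. The rest of the integral is exponentially smaller. The result is $\Gamma(s/\alpha)e^{o(s)}(\sin\theta(s)+o(1))$, where $\theta$ is continuous and $\theta(s)\sim z_0(s/\alpha)^{1/\alpha}$. Along a sequence $s\to\infty$, therefore,
$$|\Lambda(|\xi|^s)|=\Gamma(s/\alpha)e^{o(s)}.\tag{20}$$

Write $g_w(\xi)=g(w\xi)$, and choose $w_0>0$ with $8C_0w_0^\alpha\le1$. For $0<w\le w_0$, apply Lemma 4 with $P=J_{i\xi}+\mu^*-1/2$ to each of
$$k=g_w,\qquad k=\bar g_w,\qquad k=g_w+\bar g_w+|g_w|^2 .$$
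It gives $|\Lambda(k)|\le C\|k\|_*^2$, an inequality that is trivial when $\eta>1$.

Fix $\rho>0$, and let $G=|g|\mathbf 1_{[-\rho,\rho]}$. Since $G$ is bounded and $|g_w|^2\le4e^{|\xi|^\alpha/4}$, subtraction yields
$$|\Lambda(G_w^2)|\le C_\rho\big(\|G_w\|_*^2+e^{-(\rho/w)^\alpha/2}\big),\qquad w\le w_0.$$
For $w>w_0$ we have $|\Lambda(G_w^2)|\le C_\rho(1+w)$.

By (i), $\mathcal M(s)=\int_0^\rho G^2\xi^{-s-1}d\xi$ is finite for every $s$. Integrate the last two estimates against $w^{-s-1}dw$, using Minkowski's integral inequality for $\|G_w\|_*^2$. For large $s$,
$$\mathcal M(s)|\Lambda(|\xi|^s)|\le C_\rho\Big(\mathcal M(s)\,\big\||\xi|^{s/2}\big\|_*^2+(2^{1/\alpha}/\rho)^s\,\Gamma(s/\alpha)+w_0^{-s}\Big).$$
By Stirling's formula, $\||\xi|^{s/2}\|_*^2=\Gamma(s/\alpha)2^{-s/\alpha}e^{o(s)}$. Along the sequence in (20), the first term is thus absorbed by the left side, and
$$\mathcal M(s)\le(2^{1/\alpha}/\rho)^se^{o(s)}.$$
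This forces $G=0$ on $(0,\rho/2)$. Since $\rho$ is arbitrary and $|g|$ is even, $g=0$. □

**Proof of Theorem 1.** Only (b)⇒(c) remains. Theorems 2–6 give $f=e^{-C_0|\xi|^\alpha}$, and $C_0>0$ because $y_1$ is not constant. Lemma 3 gives $\alpha\in(1,2]$ and $\mu^*<1/2$. The value of $\nu$ is given by (5) at $\phi_0$. □

The two corollaries concern an arbitrary sequence as in Section 2.2.

**Corollary 1.** *If $y_1$ has finite variance and is not normal, then for every $\mu^*\in(0,1)$ and every $\mu\in(0,1/2)$ there is a portfolio for which (2) is strict and $VaR_{1-\mu^*}(y)\ne\mathcal E_\mu(y)$.*

**Proof.** Stable laws with $\alpha<2$ have infinite variance. Apply Theorem 1 and Proposition 1a. □

**Corollary 2.** *Suppose that there are $\mu^*\in(0,1)$ and $\lambda>1$ such that*
$$CVaR_{1-\mu^*}(y)+\mathbb E(y)=\lambda\big(VaR_{1-\mu^*}(y)+\mathbb E(y)\big)$$
*for every portfolio. Then $y_1-\mathbb E(y_1)$ is symmetric stable.*

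**Proof.** By (1), $t=VaR_{1-\mu^*}(y)+\mathbb E(y)$ satisfies $\mathbb E(Y-t)^+=\mu^*(\lambda-1)t$. So Theorem 1a holds with $\nu=\mu^*(\lambda-1)$. □

## 6. Illustrative Example

### 6.1. Why a First-Order Expansion Is Not Enough

One might try to prove Corollary 1, at least for light tails, by expanding around the central limit. Let $\varphi$ be the standard normal density, let $He_j$ be the probabilists' Hermite polynomials, and let $z$ be the expectile of a standard normal loss. A small $m$th cumulant $\varepsilon$, with $m\ge3$, changes $V(t)$ by $\varepsilon He_{m-2}(t)\varphi(t)/m!$ to first order. Since $\kappa=\varphi(z)/z$, the probability of exceeding the expectile changes to first order by
$$-\varepsilon\,\frac{m-2}{m!}\,He_{m-3}(z)\varphi(z).$$
For $z=\sqrt3$, that is, $\mu^*\approx4.16\%$, the sixth cumulant is invisible. The zeros of the Hermite polynomials are dense, so some cumulant is invisible at each of a dense set of confidence levels. Theorem 3 avoids this difficulty by using high-order coefficients.

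### 6.2. Numerical Illustration

Let the $y_i$ be uniform on $[-1,1]$, and let $\mu^*=1\%$. For $y=y_1+\dots+y_n$ with $n\le4$, the VaR is $z=n-2(n!\,\mu^*)^{1/n}$, and the matching level is given by
$$\nu=\frac{\mu^*(n-z)}{(n+1)z}.$$
Table 1 shows that this level increases about fourteenfold with diversification.

**Table 1.** Expectile level that reproduces the 99% VaR.

| $n$ | 1 | 2 | 3 | 4 | Normal limit |
|---|---|---|---|---|---|
| $10^4\mu$ | 1.02 | 5.48 | 8.81 | 10.7 | 14.5 |

## 7. Discussion and Conclusions

### 7.1. Discussion

Independence cannot be dropped from Theorem 1. If i.i.d. centered normal gains are multiplied by an independent, positive and integrable common factor, all portfolios have the same law up to scale, so one level serves for all of them. The restriction $\mu<1/2$ is also necessary. When $\mu=\mu^*=1/2$, every integrable symmetric law with a positive density satisfies assertion (a).

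The proof uses short sales, and it uses arbitrarily many gains. It does not decide what happens for long-only portfolios of asymmetric gains, where skewed stable laws give further examples. Nor does it decide whether a fixed finite number of gains suffices, as it does in Braverman's theorem.

### 7.2. Conclusions

The equality between VaR and an expectile is common for a single risk, but it is rigid across portfolios. For long–short portfolios from an infinite i.i.d. integrable and non-constant sequence, requiring it at one pair of levels forces a symmetric stable law. The same is true if one requires a single hyperbolic CVaR bound to be exact. For any other law in this setting, every fixed expectile differs from VaR on some portfolio.
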